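\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{The Smallest Assessment Group in Large Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Assessment Voting, a subsidized random sample votes first, everybody else may then vote at cost $c$, and the majority of all ballots decides. If the first tally is published, the known guarantee against second-round turnout uses a sample of order $1/(\Delta c^2)$, where $\Delta$ is the majority's margin in the population. We determine how far the expected sample size can be reduced when the authority may randomize it and commit to what it discloses. We require that abstention by all be the only type-symmetric equilibrium of the second round, and that the minority's alternative win with probability at most $\sqrt c$. For a large Poisson electorate, fixed $\Delta$ and $c\to0$, the least expected size is $(1+o(1))/(2\Delta c)$ with public announcements. With private messages, drawn from a finite set independently across citizens given the authority's information, it is
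$\Delta^{-3/2}\sqrt{\ln(1/c)/c}$
up to absolute constant factors. The upper bound uses a heavy-tailed lottery over sample sizes and private hints about its outcome. The lower bound uses a saddle point theorem to find an undesirable equilibrium under every such information structure.
\end{abstract}

\section{Introduction}

How many citizens must be paid to vote so that nobody else wishes to, and the majority still gets its way? When all citizens have the same cost of voting, a large voluntary election is a poor guide to their preferences. Members of the minority turn out at a higher rate, and this cancels the majority's advantage \citep[see e.g.][]{TY}. \citet{GMT17} proposed \textit{Assessment Voting} (AV) as a remedy. A randomly drawn \textit{Assessment Group} (AG) votes first and is compensated for doing so. Its tally is published, the other citizens vote if they wish, and all ballots are counted together.

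Let $c$ be the cost of voting, and let $\Delta$ be the difference between the population shares of the two camps. Gersbach et al.\ show that a published lead of about $1/(2\pi c^2)$ makes abstention by all, or \textit{no-show}, the only equilibrium of the second round. An AG of about $1/(2\pi\Delta c^2)$ members produces such a lead with high probability. They also show that a published lead of smaller order leaves room for other equilibria. Thus the subsidy bill grows without bound as voting becomes cheaper.

This paper finds the limit to which that guarantee can be improved. We keep the two rounds, the right of every citizen to one vote, and the majority rule. We let the authority choose how large AG is and what the other citizens are told. Our main construction works as follows:
\begin{enumerate}
\item The authority secretly draws a \textit{level}. Each level is half as likely as the one below it.
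\item It draws an AG whose typical size quadruples from one level to the next, up to a cap of order $1/(\Delta c)$. The members vote, and their ballots are sealed.
\item Some randomly chosen citizens privately receive a weak hint about the level.
\item All citizens outside AG vote or abstain, and the majority of all ballots decides.
\end{enumerate}

Call a procedure \textit{decisive} if no-show is its only type-symmetric equilibrium and the minority's alternative wins with probability at most $\sqrt c$.\footnote{For small $c$, the second requirement follows from the first whenever the size of AG does not depend on its ballots. See Section~\ref{S:ext}.} We obtain three results for a large Poisson electorate, with $\Delta$ fixed and $c\to0$. First, if all announcements are public, the least expected size of AG in a decisive procedure is $(1+o(1))/(2\Delta c)$. Second, the procedure above is decisive with an expected size of order
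\[
\Delta^{-3/2}\sqrt{\frac{\ln(1/c)}{c}}.
\]
Third, no decisive procedure improves on this by more than an absolute constant factor. The lower bound allows any rule for stopping the first round and any finite system of messages that are independent across citizens given the authority's information. Hence the exponent of $1/c$ falls from $2$ to $1$ and then to $1/2$, where it stops.

The private hints work because the minority can only offset the majority by turning out at a higher rate. This is easy when everybody is indifferent about voting. The hints make citizens disagree about the chance of a close race, and this disagreement outweighs the small difference between the incentives of the two camps. Citizens with the same hint then mostly act alike, whichever alternative they prefer. Any second-round turnout would therefore favor the majority so clearly that no ballot would be worth its cost.

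For the lower bound we need an equilibrium of a game whose information structure is unknown to us. We observe that the equilibria are the stationary points of a single function, which one camp seeks to raise and the other to lower. This function is neither concave nor convex in either camp's strategy. Nevertheless, a theorem of \citet{Rab} yields a stationary point whose value is at most what the minority could enforce by a continuous, coordinated reply. It then suffices to exhibit one good reply.

The closest earlier work is \citet{GMT17} and its successor \citet{GMT21}, which studies head starts in the tally and includes extensions to uncertainty and behavioral motives.\footnote{The formulas and numbers we quote are those of the 2017 paper. Our description of the 2021 article rests on its abstract.} \citet{MT} find that if early turnout is disclosed but the tally is not, there is still an equilibrium in which each alternative wins with probability one half. \citet{GST} study a Poisson number of partisans whose ballots are not observed. In a large electorate, it again takes of the order of $c^{-2}$ partisans to remove their coin-toss equilibrium. We know of no earlier guarantee of smaller order for this two-round format, and of no lower bound across information structures.

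Several ingredients have their own history. Uncertainty about the margin governs pivot probabilities in \citet{GM} and \citet{CR}. Dispersed voting costs weaken the underdog effect in \citet{Led} and \citet{HMP}, and our hints create a similar dispersion through beliefs. The use of rare states and private signals to remove equilibria goes back to \citet{Rub} and \citet{KM}.\footnote{\citet{HLR} and \citet{MOT} turn this idea into a design tool for games with strategic complementarities, which the turnout game lacks. \citet{Ui} uses a potential function to find equilibria that survive perturbations of information. Our lower bound is in that spirit, but it concerns two opposed camps.}

Section~\ref{S:model} sets out the model. Section~\ref{S:analysis} contains the three results, and Section~\ref{S:welfare} draws their consequences for welfare. Section~\ref{S:ext} discusses two variations, and Section~\ref{S:concl} concludes. Proofs are in Appendices A and~B.

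\section{Model}\label{S:model}

\subsection{Set-up}

Preferences and population are as in \citet{GMT17}. Each citizen independently prefers $A$ with probability $p\in(1/2,1)$ and $B$ with probability $q=1-p$. He obtains $1$ if his preferred alternative is chosen and $0$ otherwise, and he pays $c\in(0,1/2)$ if he votes. We write
\[
\Delta:=p-q,\qquad \Lambda:=\ln(1/c),\qquad z_+:=\max\{z,0\}.
\]
The number of citizens entitled to vote in the second round is Poisson with mean $n$, independently of the first round. Throughout the paper, the electorate is large in the sense that
\begin{equation}\label{large}
nq\ \ge\ \frac{512}{\Delta c^2}.
\end{equation}
Asymptotic statements refer to $c\to0$ with $p$ fixed, and they are uniform in $n$ subject to~\eqref{large}.

\subsection{A class of two-round procedures}

The authority commits to a commonly known \textit{procedure}, which may depend on $c$, $p$ and $n$. In the first round it draws citizens one at a time. They are subsidized and vote sincerely, so their ballots $X_1,X_2,\ldots$ are independent and equal $+1$ with probability $p$ and $-1$ with probability $q$. The size $N_1$ of AG is a possibly randomized stopping time with finite mean. The first-round lead of $A$ is $D:=X_1+\dots+X_{N_1}$.

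The \textit{state} $\omega$ consists of the first-round record and the outcomes of any lotteries run by the authority. Each second-round citizen observes only his own preference and a message from a finite set $S$. Given $\omega$, messages are drawn from a distribution $\pi(\cdot\mid\omega)$, independently across citizens and of their preferences. Messages that are never sent are dropped from $S$. The alternative with more ballots over both rounds wins, and a fair coin breaks ties.

A procedure is \textit{public} if each $\pi(\cdot\mid\omega)$ is a point mass, so that everybody receives the same, possibly random, message. The original AV is the public procedure with constant $N_1$ and message $D$. A general procedure may combine public and private messages.

\subsection{Equilibrium concept and information}

As in the original model, we consider type-symmetric equilibria of the second round in which those who turn out vote sincerely. A profile is a pair $(\alpha,\beta)\in Q\times Q$, where $Q:=[0,1]^S$. Here $\alpha_s$ and $\beta_s$ are the turnout probabilities of $A$-supporters and $B$-supporters who receive message $s$. Given $\omega$, the second-round vote counts $V_A$ and $V_B$ are independent Poisson variables with means
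\[
x(\omega)=np\sum_s\pi(s\mid\omega)\alpha_s,\qquad y(\omega)=nq\sum_s\pi(s\mid\omega)\beta_s .
\]
The final margin is $M:=D+V_A-V_B$. Let $\phi(z)$ equal $0$, $1/2$ or $1$ according to whether $z$ is negative, zero or positive. The \textit{error probability} of a profile is $\eta:=1-\E\phi(M)$.

A citizen with message $s$ weights the states by $\pi(s\mid\omega)$. In each state he regards the other citizens' votes as distributed like $(V_A,V_B)$ \citep{Mye}. The gross gains from voting in state $\omega$ are
\[
P_A(\omega)=\tfrac12\PP(M\in\{-1,0\}\mid\omega),\qquad P_B(\omega)=\tfrac12\PP(M\in\{0,1\}\mid\omega).
\]
Thus the net gain of a $t$-supporter with message $s$ has the sign of
\begin{equation}\label{h}
h_t(s):=\E\big[\pi(s\mid\omega)\,(P_t(\omega)-c)\big].
\end{equation}
A profile is an \textit{equilibrium} if such a citizen votes with probability one when $h_t(s)>0$ and with probability zero when $h_t(s)<0$.

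A procedure is \textit{decisive} if its set of equilibria consists of the no-show profile $(0,0)$ alone, and $\eta\le\sqrt c$ at that profile. We let $N^{\rm pub}$ and $N^{\rm priv}$ denote the infimum of $\E N_1$ over decisive public procedures and over all decisive procedures, respectively.

\section{Analysis of Assessment Procedures}\label{S:analysis}

We begin with public announcements. We then turn to private messages, first to what they can achieve and then to what they cannot.

\subsection{Public announcements}

A published lead tells the minority how many votes it needs. Only the randomness of the second round then keeps the chance of a tie small, and this is why the lead must be of order $c^{-2}$. A secret lead that is spread evenly over about $1/c$ values has the same effect. Asymptotically, no public procedure does better.

\begin{theorem}\label{T:pub}
(i) Let $\varepsilon\in(0,1)$, $N_0=\lceil2\ln(1/\varepsilon)/\Delta^2\rceil$ and $R=\lfloor1/(\Delta c)\rfloor+1$. Draw $N_1$ in advance, uniformly from $\{N_0+1,\dots,N_0+R\}$, and disclose nothing. Then abstention is strictly dominant in the second round, and $\eta\le\varepsilon$.

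(ii) Every public procedure has an equilibrium in which
\[
\Delta\,\E N_1+\E V_A\ \ge\ \frac{(1-\eta)^2}{2c}-\frac q\Delta-\frac32 .
\]
Consequently, $N^{\rm pub}=(1+o(1))/(2\Delta c)$.
\end{theorem}

Table~\ref{tab} shows that the saving is already large at parameter values considered by \citet{GMT17}.

\begin{table}[ht]
\centering
\begin{tabular}{cc|r|r}
$c$ & $\Delta$ & Published tally & Theorem~\ref{T:pub}(i)\\ \hline
0.005 & 0.05 & 152,788 & 5,686\\
0.005 & 0.15 & 47,160 & 1,078\\
0.01 & 0.05 & 45,769 & 4,686\\
0.01 & 0.15 & 13,097 & 744\\ \hline
\end{tabular}
\caption{Size of AG for $\varepsilon=0.01$. The third column is from Table 2 of \citet{GMT17}. The fourth is an expected size, rounded up.}\label{tab}
\end{table}

\subsection{Private messages}\label{S:constr}

We now specify the procedure outlined in the Introduction. Let $K:=10^{12}$ and $G:=4\lceil300/\Delta\rceil$. For $j\ge1$, define
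\[
\ell_j:=\frac{K\Lambda}{\Delta^2}\,4^j,\qquad R_j:=\Big\lceil\min\Big\{\ell_j,\frac2{\Delta c}\Big\}\Big\rceil .
\]
We take $c$ small enough that $\Lambda\ge1$ and $\ell_1\le2/(\Delta c)$. Let $J$ be the least index with $\ell_J\ge96/(\Delta c^2)$. Then $\sum_{j\le J}\ell_j<512/(\Delta c^2)\le nq$.

The authority secretly draws level $j\in\{1,\dots,J\}$ with probability
\[
\mu_j:=\frac{2^{-j}}{1-2^{-J}},
\]
and then draws $N_1$ uniformly from $\{R_j+1,\dots,2R_j\}$. There is one \textit{family} of messages for each level. Family $j$ consists of the $2G$ messages $s=(j,i,\pm)$, where $i\in\{1,\dots,G\}$. Such a message has \textit{strength}
\[
u_s:=\pm\tfrac12\big(1-\sqrt{i/G}\big).
\]
When the true level is $l$, a citizen receives it with probability
\begin{equation}\label{messages}
\frac{\ell_j}{2G\,nq}\,\big(1+u_s\mathbf 1_{\{l=j\}}\big).
\end{equation}
With the remaining probability, which does not depend on $l$, he receives a blank message. A message of family $j$ thus multiplies the odds of level $j$ by $1+u_s$ and conveys nothing else. On average, $\ell_j$ supporters of $B$ receive a message of that family.

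\begin{theorem}\label{T:upper}
For $c$ as above, no-show is the unique equilibrium of this procedure, $\eta\le c$, and
\[
\E N_1\ \le\ 4+16\sqrt{2K}\;\Delta^{-3/2}\sqrt{\Lambda/c}.
\]
If a fixed number $N_0$ of further members is added to AG, uniqueness persists and $\eta\le c\exp(-\Delta^2N_0/2)$.
\end{theorem}

To see where the numbers come from, suppose that second-round turnout is somewhat smaller than $\ell_k$. At level $k$ a ballot is then worth well below its cost. Hints about this level therefore spread the citizens' gains from voting over a relative range of order $2^{-k}$. The gains of an $A$-supporter and a $B$-supporter with the same hint differ by a relative amount of at most about $\sqrt{\Lambda/\ell_k}=2^{-k}\Delta/\sqrt K$. So the two camps' turnout rates differ by much less than the fraction $\Delta$ that the minority needs. The most expensive level is the one at which $\ell_j$ reaches the cap, and it determines the order of $\E N_1$.

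In both of our constructions the members of AG can vote simultaneously, and nobody needs to open their ballots before the final count. The procedures therefore treat $A$ and $B$ symmetrically, and sincere voting is optimal for the subsidized members. We have not optimized $K$. Unlike Theorem~\ref{T:pub}(i), Theorem~\ref{T:upper} is informative only about orders of magnitude.

\subsection{A lower bound for all procedures}

Fix any procedure and define
\[
L(\alpha,\beta):=\E\phi(M)-c\,\E V_A+c\,\E V_B .
\]
Differentiating the Poisson probabilities gives
\begin{equation}\label{grad}
\frac{\partial L}{\partial\alpha_s}=np\,h_A(s),\qquad\frac{\partial L}{\partial\beta_s}=-nq\,h_B(s).
\end{equation}
The equilibrium conditions are therefore the first-order conditions for maximizing $L$ over $\alpha\in Q$ and minimizing it over $\beta\in Q$. An equilibrium need not solve either problem, since a camp may gain from a joint deviation when no single member does. Joint deviations nevertheless constrain the set of equilibria as a whole.

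\begin{lemma}\label{L:saddle}
For every continuous map $r:Q\to Q$, there is an equilibrium $(\alpha^*,\beta^*)$ with
\[
L(\alpha^*,\beta^*)\le\max_{\alpha\in Q}L(\alpha,r(\alpha)).
\]
\end{lemma}

We apply the lemma to a reply in which the minority matches most of the majority's expected turnout, state by state, and adds $1/(4c)$ expected votes. To beat this reply reliably, the majority must pay for a safety margin of order $\sqrt\Lambda$ standard deviations. This leads to the following result.

\begin{theorem}\label{T:lower}
For every $p$ there is $c_0>0$ such that, for $c<c_0$ and $n$ satisfying \eqref{large}, every procedure has an equilibrium in which
\[
3\Delta\,\E N_1+\E V_A+\frac\eta c\ \ge\ \frac18\sqrt{\frac{\Lambda}{\Delta c}} .
\]
\end{theorem}

In a decisive procedure this equilibrium must be no-show, so $\E V_A=0$ and $\eta/c\le c^{-1/2}=o(\sqrt{\Lambda/c})$. Together with Theorem~\ref{T:upper}, this gives our main conclusion.

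\begin{corollary}\label{C:main}
There is an absolute constant $C$ such that, for every $p$, all sufficiently small $c$ and all $n$ satisfying \eqref{large},
\[
\frac1{25}\,\Delta^{-3/2}\sqrt{\frac{\ln(1/c)}c}\ \le\ N^{\rm priv}\ \le\ C\,\Delta^{-3/2}\sqrt{\frac{\ln(1/c)}c}.
\]
\end{corollary}

\section{Welfare Analysis}\label{S:welfare}

An authority might accept some second-round turnout, or several equilibria, in return for a smaller AG. To evaluate this option, we define the \textit{loss} of a procedure as the largest value, over its equilibria, of
\[
\lambda\,\eta+c\,\E[N_1+V_A+V_B].
\]
The weight $\lambda\ge1$ is the social cost of a wrong decision. A natural choice is $n\Delta$, the ex-ante difference between the aggregate utilities that second-round citizens derive from $A$ and from $B$.

\begin{corollary}\label{C:welfare}
Fix $p$, and let $c\to0$ with \eqref{large} and $1\le\lambda\le\exp(c^{-1/2})$. The infimum of the loss is of order $1$ over public procedures, and of order $\sqrt{c\ln(1/c)}$ over all procedures.
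\end{corollary}

Both orders are attained by decisive procedures, so tolerating turnout does not improve the dependence on $c$. As voting becomes cheap, the subsidies of the original AV grow like $1/c$. The best public procedure keeps the loss bounded, but private messages are needed to make it vanish.

\section{Extensions}\label{S:ext}

We consider two changes to the definition of a decisive procedure. The formal statements are in Appendix~B.

First, one may wish to drop the bound on the error probability. If the size of AG is independent of its ballots, as in any simultaneous first round, this changes nothing. Whenever no-show is an equilibrium, the error probability is then at most $2pc/\Delta$. For such procedures, our lower bounds on $\E N_1$ follow from the uniqueness of no-show alone.

Second, one may ask that abstention follow from iterated deletion of strictly dominated actions. Private messages then lose their advantage, and the least expected size is again $(1+o(1))/(2\Delta c)$. The gain in Theorem~\ref{T:upper} thus depends on citizens holding correct beliefs about each other's strategies. No argument by iterated dominance, such as the contagion argument of \citet{Rub}, could deliver it.

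\section{Conclusion}\label{S:concl}

The size $c^{-2}$ of the Assessment Group is not inherent in voting in two rounds. With a secret random size, an expected $c^{-1}$ members suffice, up to a factor that depends on the margin. With private hints, the order falls to $\sqrt{\ln(1/c)/c}$. Each of these orders is optimal among the decisive procedures of its class.

Both constructions require that the authority can commit to its lotteries and keep the first round secret. They also economize on the expected size only, since the group in Theorem~\ref{T:upper} occasionally has about $4/(\Delta c)$ members. Two questions remain open. One is the leading constant in Corollary~\ref{C:main}. The other is whether fewer ballots suffice if a fixed error probability is tolerated together with second-round turnout or a ballot-dependent stopping rule. Theorem~\ref{T:lower} gives no information in that case.

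\appendix
\section*{Appendix A}

After three elementary estimates, we prove the results of Sections~\ref{S:analysis} and~\ref{S:welfare} in the order in which they were stated.

\begin{lemma}\label{L:basic}
(a) If $V$ is Poisson with mean $y>0$, then $\PP(V=k)\le y^{-1/2}$ for all $k$. Hence $P_t(\omega)\le\max\{x(\omega),y(\omega)\}^{-1/2}$.

(b) In every procedure, $\E D_+\le\Delta\,\E N_1+q/\Delta$.

(c) If $N_1$ is independent of the ballots and uniform on $\{N+1,\dots,N+R\}$, then
\[
\max_d\PP(D=d)\le\frac1{\Delta R}\qquad\text{and}\qquad\PP(D\le0)\le\E(1+\Delta)^{-D}\le e^{-\Delta^2N/2}.
\]
\end{lemma}

\begin{proof}
(a) Fourier inversion and the bound $1-\cos\xi\ge2\xi^2/\pi^2$ on $[-\pi,\pi]$ give
\[
\PP(V=k)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-y(1-\cos\xi)}\,d\xi\le\sqrt{\frac{\pi}{8y}}.
\]
For the second claim, note that $P_t(\omega)$ is an average of two point probabilities of $M$, and condition on either $V_A$ or $V_B$.

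(b) Wald's identity gives $\E D=\Delta\,\E N_1$. The random walk with steps $X_i$ ever reaches $-k$ with probability $(q/p)^k$. Hence $\E(-D)_+\le\sum_{k\ge1}(q/p)^k=q/\Delta$.

(c) The expected number of visits of the walk to $d$ is at most the expected number of visits to its starting point. The latter is $\sum_k\binom{2k}k(pq)^k=(1-4pq)^{-1/2}=1/\Delta$. This gives the first bound. The second follows from $p/(1+\Delta)+q(1+\Delta)=1-\Delta^2/2$.
\end{proof}

We also use three identities for a Poisson variable $V_y$ with mean $y$ and a bounded function $f\ge0$:
\begin{equation}\label{poisson}
\begin{gathered}
\frac{d}{dy}\E f(V_y)=\E[f(V_y+1)-f(V_y)],\qquad y\,\E f(V_y+1)=\E[V_yf(V_y)],\\
\int_0^\infty\E f(V_y)\,dy=\sum_{l\ge0}f(l).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:pub}]
(i) Without messages, the second-round votes are independent of $D$. By Lemma~\ref{L:basic}(c), the gross gain from voting is at most $1/(\Delta R)<c$, whatever the others do. The same lemma gives $\eta\le\varepsilon$.

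(ii) Condition on a public message $s$. A profile then amounts to a pair of means $(x,y)\in[0,np]\times[0,nq]$. By \eqref{large}, this rectangle contains $[0,c^{-2}]^2$. Let $P_t(x,y)$ be the gross gain from voting, averaged over the conditional law of $D$. It is defined and smooth for all $x,y\ge0$, and \eqref{poisson} gives
\begin{equation}\label{dPA}
\partial P_A/\partial y=P_B-P_A .
\end{equation}
We claim that there is an equilibrium $(x,y)$ after message $s$ such that
\begin{equation}\label{flat}
P_A(x,y')\le c\quad\text{for all }y'\ge0.
\end{equation}
By Lemma~\ref{L:basic}(a), the set $\{P_A\ge c\}$ is a compact subset of $[0,c^{-2}]^2$. If it is nonempty, take a point $(x,y)$ in it with the largest first coordinate. Then \eqref{flat} holds, since otherwise $x$ could be increased. So $P_A(x,y)=c$, and $y$ maximizes $P_A(x,\cdot)$. By \eqref{dPA}, $P_B(x,y)\le c$, with equality if $y>0$. Thus $(x,y)$ is an equilibrium.

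If the set is empty, \eqref{flat} is automatic and we take $x=0$. We take $y=0$ if $P_B(0,0)\le c$. Otherwise we take $y\le c^{-2}$ with $P_B(0,y)=c$, which exists by continuity. This proves the claim.

Let $\eta_s$ be the conditional error probability in this equilibrium. Keeping $x$ fixed, put
\[
U(y'):=\E[\phi(D+V_A+1-V_{y'})\mid s].
\]
Then $U(y)\ge1-\eta_s$, and $U'(y')=-P_A(x,y')\ge-c$ by \eqref{flat}. Since $U\ge0$, the last identity in \eqref{poisson} yields
\[
\frac{(1-\eta_s)^2}{2c}\le\int_0^\infty U(y')\,dy'=\sum_{l\ge0}\E[\phi(D+V_A+1-l)\mid s]\le\E[D_+\mid s]+x+\frac32 .
\]
Choose such an equilibrium after every message and average over $s$. Jensen's inequality and Lemma~\ref{L:basic}(b) give (ii).

In a decisive procedure this equilibrium is no-show, so $\E N_1\ge(1-o(1))/(2\Delta c)$. Part (i) with $\varepsilon=c$ gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
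For $a,b>0$ we have $\sum_j\min\{a2^j,b2^{-j}\}\le4\sqrt{ab}$. Since $\mu_j\le2^{1-j}$,
\[
\E N_1\le\sum_j2^{2-j}R_j\le4+16\sqrt{\frac{K\Lambda}{\Delta^2}\cdot\frac2{\Delta c}} .
\]
The rest of the proof allows for $N_0\ge0$ additional members. Since $R_j\ge\ell_1$, Lemma~\ref{L:basic}(c) bounds the error probability at no-show by $c^{2K}\exp(-\Delta^2N_0/2)$. It remains to determine the equilibria.

Let $b(s):=\ell_j/(2G)$ for a message $s$ of family $j$, and let $b(s):=nq-\sum_j\ell_j$ for the blank message. For a profile $(\alpha,\beta)$, define
\[
m:=\sum_sb(s)\beta_s,\qquad w:=\sum_sb(s)(\beta_s-\alpha_s)_+,\qquad v:=\frac{6w}\Delta .
\]
Here $m$ measures the turnout of $B$-supporters, and $w\le m$ measures the part of it that $A$-supporters with the same messages do not imitate. The means $x$ and $y$ depend only on the level. As $|u_s|<1/2$, we have at every level $j$
\begin{equation}\label{xy}
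y(j)\ge\frac m2,\qquad x(j)\ge\frac pq\Big(y(j)-\frac{3w}2\Big)_+ .
\end{equation}
Let $P_t(j)$ be the gross gain from voting conditional on level $j$, and set
\[
g_t(j):=\mu_j\,(P_t(j)-c),\qquad F_t:=-\sum_jg_t(j).
\]
By \eqref{h} and \eqref{messages}, for a message $s$ of family $j$, $h_t(s)$ is a positive multiple of
\[
H_t(s):=u_s\,g_t(j)-F_t .
\]
For the blank message it is a positive multiple of $-F_t$. Call level $j$ \textit{quiet} if $P_A(j)\le c/2$ and $P_B(j)\le c/2$. If all levels are quiet, everybody strictly prefers to abstain.

\medskip
\textbf{Step 1: A tail bound.} Since $p/q\ge(1+\Delta)^2$, \eqref{xy} gives $x(j)/(1+\Delta)\ge(1+\Delta)y(j)-3w$. Therefore
\[
\E\big[(1+\Delta)^{V_B-V_A}\mid j\big]=\exp\Big(\Delta y(j)-\frac{\Delta x(j)}{1+\Delta}\Big)\le\exp\Big(-\frac{\Delta^2}2(m-v)\Big).
\]
We also have $P_t(j)\le\frac12\PP(M\le1\mid j)\le\E[(1+\Delta)^{-M}\mid j]$. Given the level, $D$ is independent of $(V_A,V_B)$. So Lemma~\ref{L:basic}(c) gives
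\begin{equation}\label{tail}
P_t(j)\le\min\Big\{\frac1{\Delta R_j},\ \exp\Big(-\frac{\Delta^2}2(R_j+m-v)\Big)\Big\}.
\end{equation}
Note that $\exp(-\Delta^2\ell_1/4)=c^K\le c/2$. Hence level $j$ is quiet if $R_j\ge2/(\Delta c)$ or if $R_j+m-v\ge\ell_1/2$. In particular, all levels are quiet when $v\le m$. This shows that no-show is an equilibrium.

From now on, suppose that $(\alpha,\beta)$ is a different equilibrium. Then some level is not quiet, so $v>m$, and hence $m\ge w>0$.

\medskip
\textbf{Step 2: The relevant level.} Some $B$-supporters vote, so $P_B(j)\ge c$ for some $j$. Lemma~\ref{L:basic}(a) and \eqref{xy} give $m\le2/c^2$. Thus $8v\le96/(\Delta c^2)\le\ell_J$. Let $k$ be the least index with $\ell_k\ge8v$.

Every level $j\ge k$ is quiet, because either $R_j\ge2/(\Delta c)$ or $R_j-v\ge\ell_j-v\ge\ell_1/2$. It follows that $k\ge2$. By minimality, $\ell_k<32v$, that is,
\begin{equation}\label{wlarge}
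w>\frac{\Delta\ell_k}{192}.
\end{equation}
Write $F:=F_B$. We claim that
\begin{equation}\label{F}
F\ge\frac{c\mu_k}8 .
\end{equation}
Level $k$ is quiet, so $g_B(k)\le-c\mu_k/2$. The $G/4$ messages $(k,i,-)$ with $i\le G/4$ have $u_s\le-1/4$. If \eqref{F} failed, they would all have $H_B(s)>0$. We would then have $m\ge\ell_k/8\ge v$, a contradiction.

By \eqref{F}, $B$-supporters with a blank message abstain. So do those with a message of family $j\ge k+2$. Indeed, such a level is quiet, so $|u_sg_B(j)|<c\mu_j/2\le c\mu_k/8$. Only the families $j\le k+1$ contribute to $w$.

\medskip
\textbf{Step 3: The two camps have similar incentives.} Define
\[
\delta:=\sum_j\mu_j|P_A(j)-P_B(j)|,\qquad\tau:=\sqrt{12\Lambda/m}.
\]
By \eqref{wlarge} and $k\ge2$, we have $m\ge K\Lambda/12$, so $\tau\le1/2$. Fix a level $j$ and write $y=y(j)$. Then $\tau^2y\ge6\Lambda$ by \eqref{xy}. With $\psi:=\frac12\mathbf 1_{\{-1,0\}}$, the second identity in \eqref{poisson} gives
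\[
P_B(j)-P_A(j)=\E[\psi(M-1)-\psi(M)\mid j]=\E\big[\psi(M)\,(V_B/y-1)\mid j\big].
\]
The event $|V_B/y-1|\le\tau$ contributes at most $\tau P_A(j)$ in absolute value. By Chernoff's bound, its complement has probability at most $2e^{-\tau^2y/3}\le2c^2$. By the Cauchy--Schwarz inequality, the complement contributes at most $\frac12y^{-1/2}\sqrt2\,c\le\tau c$.

Now average over $j$. Since $F>0$, we have $\sum_j\mu_jP_A(j)\le c+\delta$. Thus $\delta\le\tau(2c+\delta)$, and so $\delta\le4\tau c$. Using \eqref{F} and $\mu_k\ge2^{-k}$, we obtain
\begin{equation}\label{close}
\frac{\sqrt m\,\delta}F\le32\sqrt{12\Lambda}\;2^k\le111\,\Delta\sqrt{\ell_k/K}.
\end{equation}
The definitions also give $|H_A(s)-H_B(s)|\le2\delta$ for every non-blank message $s$.

\medskip
\textbf{Step 4: The two camps behave similarly.} Consider a family $j$ in which some $B$-supporters vote. If $\beta_s>0$, then $u_sg_B(j)\ge F>0$. So $u_s$ has the sign of $g_B(j)$, and $|g_B(j)|\ge2F$. Index the messages of this family and this sign by $i$, and let $i^*$ be the largest index with $\beta_{i^*}>0$. As $H_B(i^*)\ge0$, for all $i\le i^*$,
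\begin{equation}\label{slope}
H_B(i)\ge F\Big(\sqrt{i^*/G}-\sqrt{i/G}\Big)\ge\frac{F\,(i^*-i)}{2\sqrt{Gi^*}} .
\end{equation}
In particular, $\beta_i=1$ for $i<i^*$, so $m\ge(i^*-1)\ell_j/(2G)$. Therefore either $i^*=1$ or $i^*\le4Gm/\ell_j$.

If $\beta_i>\alpha_i$, then $i\le i^*$ and $\alpha_i<1$. The latter implies $H_A(i)\le0$, and hence $H_B(i)\le2\delta$. By \eqref{slope}, $i^*-i\le4\sqrt{Gi^*}\,\delta/F$. In both cases for $i^*$, the number of such indices is at most $1+8G\sqrt{m/\ell_j}\,\delta/F$. Family $j$ thus contributes at most
\[
\frac{\ell_j}{2G}+4\sqrt{\ell_j}\,\frac{\sqrt m\,\delta}F
\]
to $w$. We have $\sum_{j\le k+1}\ell_j\le16\ell_k/3$ and $\sum_{j\le k+1}\sqrt{\ell_j}\le4\sqrt{\ell_k}$. With \eqref{close}, $G\ge1200/\Delta$ and $\sqrt K=10^6$, this gives
\[
w\le\frac{8\ell_k}{3G}+\frac{1776\,\Delta\ell_k}{\sqrt K}\le\frac{\Delta\ell_k}{250}.
\]
This contradicts \eqref{wlarge}. Hence no-show is the only equilibrium.
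\end{proof}

\begin{proof}[Proof of Lemma \ref{L:saddle}]
We use the finite-dimensional case of the Saddle Point Theorem \citep[Theorem~4.6]{Rab}.
\begin{quote}
Let $I:\R^S\times\R^S\to\R$ be continuously differentiable. Suppose that every sequence along which $I$ is bounded and $\nabla I\to0$ has a convergent subsequence. Let $\mathcal B\subset\R^S$ be a closed ball centered at $0$ such that $\max_{\alpha\in\partial\mathcal B}I(\alpha,0)<\inf_\beta I(0,\beta)$. Let $\Gamma$ be the set of continuous maps $\gamma:\mathcal B\to\R^S\times\R^S$ with $\gamma(\alpha)=(\alpha,0)$ on $\partial\mathcal B$. Then $\inf_{\gamma\in\Gamma}\max_{\alpha\in\mathcal B}I(\gamma(\alpha))$ is a critical value of $I$.
\end{quote}
The function $e^{-x-y}\sum_{k,l\ge0}\phi(d+k-l)x^ky^l/(k!\,l!)$ is smooth on $\R^2$, and its derivatives are locally bounded uniformly in $d$. Hence $L$ extends smoothly to $\R^S\times\R^S$, and \eqref{grad} follows from \eqref{poisson}. Multiply this extension by a smooth, compactly supported function that equals one near $Q\times Q$. We may then assume that $|L|\le Z$ and $\|\nabla L\|\le Z$ everywhere, for some $Z>0$.

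Let a bar denote Euclidean projection onto $Q$. For $\kappa>Z$, define
\[
I_\kappa(\alpha,\beta):=L(\alpha,\beta)-\kappa\|\alpha-\bar\alpha\|^2+\kappa\|\beta-\bar\beta\|^2 .
\]
This function is continuously differentiable, with
\begin{equation}\label{pen}
\nabla_\alpha I_\kappa=\nabla_\alpha L-2\kappa(\alpha-\bar\alpha),\qquad\nabla_\beta I_\kappa=\nabla_\beta L+2\kappa(\beta-\bar\beta).
\end{equation}
The norm of the gradient tends to infinity at infinity, so the compactness hypothesis holds. Let $\mathcal B$ have radius $\sqrt{|S|}+2$. On $\partial\mathcal B$ we have $\|\alpha-\bar\alpha\|\ge2$, and so
\[
I_\kappa(\alpha,0)\le Z-4\kappa<-Z\le\inf_\beta I_\kappa(0,\beta).
\]
Write $\rho:=\|\alpha-\bar\alpha\|$ and $L^*:=\max_{\alpha\in Q}L(\alpha,r(\alpha))$. The map
\[
\gamma(\alpha):=\big(\alpha,\ (1-\rho)_+\,r(\bar\alpha)\big)
\]
belongs to $\Gamma$, and its second component lies in $Q$. The distance from $\gamma(\alpha)$ to $(\bar\alpha,r(\bar\alpha))$ is at most $(1+\sqrt{|S|})\rho$. With $Z':=(1+\sqrt{|S|})Z$, we get
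\[
I_\kappa(\gamma(\alpha))\le L^*+Z'\rho-\kappa\rho^2\le L^*+\frac{Z'^2}{4\kappa}.
\]
Thus $I_\kappa$ has a critical point $(\alpha^\kappa,\beta^\kappa)$ with value at most $L^*+Z'^2/(4\kappa)$.

By \eqref{pen}, both components of this point lie within $Z/(2\kappa)$ of $Q$, so both penalty terms are at most $Z^2/(4\kappa)$. Along a subsequence $\kappa\to\infty$, the critical points therefore converge to some $(\alpha^*,\beta^*)\in Q\times Q$ with $L(\alpha^*,\beta^*)\le L^*$.

If $\partial L/\partial\alpha_s>0$ at the limit, then \eqref{pen} gives $\alpha^\kappa_s>1$ for large $\kappa$, so $\alpha^*_s=1$. If this derivative is negative, then $\alpha^*_s=0$. In the same way, $\partial L/\partial\beta_s<0$ implies $\beta^*_s=1$, and $\partial L/\partial\beta_s>0$ implies $\beta^*_s=0$. By \eqref{grad}, these are the equilibrium conditions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
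Set
\[
a:=\frac1{4c},\qquad\theta:=\min\{1,3\Delta\},\qquad T:=\frac17\sqrt{\frac\Lambda{\Delta c}},
\]
and consider the reply
\[
r(\alpha)_s:=\frac a{nq}+(1-\theta)\frac pq\,\alpha_s .
\]
By \eqref{large}, $a/(nq)\le\Delta$. Also $(1-\theta)p/q\le1-\Delta$, because $(1-3\Delta)(1+\Delta)\le(1-\Delta)^2$. So $r$ maps $Q$ into $Q$. Under this reply, $y(\omega)=a+(1-\theta)x(\omega)$ in every state.

Let $d\ge0$ be an integer, let $x\ge0$, and let $y=a+(1-\theta)x$. Let $V_A$ and $V_B$ be independent Poisson variables with means $x$ and $y$, and put $W:=\E\phi(d+V_A-V_B)$. We claim that, for $c$ below a threshold that depends only on $p$,
\begin{equation}\label{point}
W-c(x-y)\le1-cT+3cd .
\end{equation}
The margin $d+V_A-V_B$ has mean $\nu:=d+\theta x-a$ and variance $\sigma^2:=x+y\ge a$. The left-hand side of \eqref{point} equals $W-c\nu+cd$, and it is at most $W+ca$. If $\Phi$ is the standard normal distribution function, the Berry--Esseen inequality gives
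\begin{equation}\label{BE}
W\le\PP(d+V_A-V_B\ge0)\le\Phi(\nu/\sigma)+1/\sigma\le\Phi(\nu/\sigma)+2\sqrt c .
\end{equation}
To apply it, write $V_A-V_B$ as a sum of $N$ independent differences of Poisson variables with means $x/N$ and $y/N$. The sum of their third absolute central moments tends to $\sigma^2$ as $N\to\infty$, and the Berry--Esseen constant is less than one. We distinguish four cases.

\textbf{Case I: $d\ge a/2$.} For small $c$ we have $T\le a/2\le d$. So $W+ca\le1+2cd\le1-cT+3cd$.

\textbf{Case II: $\nu\ge T$.} Then $W-c\nu+cd\le1-cT+cd$.

\textbf{Case III: $\nu\le0$.} By \eqref{BE}, $W+ca\le3/4+2\sqrt c$. This is at most $1-cT$ for small $c$.

\textbf{Case IV: $d<a/2$ and $0<\nu<T$.} Then $\theta x>a/2$, so $\sigma^2\ge x\ge1/(24\Delta c)$. Hence $(\nu/\sigma)^2\le24\Lambda/49\le\Lambda/2$. Now $1-\Phi(\sqrt{\Lambda/2})=c^{1/4+o(1)}$, whereas $cT+2\sqrt c=c^{1/2+o(1)}$. So \eqref{BE} gives $W\le1-cT$ for small $c$, and $W-c\nu+cd\le1-cT+cd$.

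This proves \eqref{point}. Since $\phi$ is nondecreasing, we may apply it in each state with $d=D_+$ and take expectations. We obtain $L(\alpha,r(\alpha))\le1-cT+3c\,\E D_+$ for all $\alpha\in Q$. By Lemma~\ref{L:saddle}, some equilibrium satisfies
\[
1-\eta-c\,\E V_A+c\,\E V_B\le1-cT+3c\,\E D_+ .
\]
With Lemma~\ref{L:basic}(b), this gives $3\Delta\,\E N_1+\E V_A+\eta/c\ge T-3q/\Delta$. For small $c$ the right-hand side is at least $7T/8$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:welfare}]
By Theorem~\ref{T:pub}(ii), every public procedure has an equilibrium in which the quantity defining the loss is at least $\eta+(1-\eta)^2/2-O(c)\ge1/2-O(c)$. Theorem~\ref{T:pub}(i) with $\varepsilon=c/\lambda$ gives a loss of $1/(2\Delta)+o(1)$.

Multiplying the inequality of Theorem~\ref{T:lower} by $c/3$ shows that every procedure has a loss of at least $\frac1{24}\sqrt{c\Lambda/\Delta}$. Finally, apply Theorem~\ref{T:upper} with $N_0=\lceil2\ln\lambda/\Delta^2\rceil$. Then $\lambda\eta\le c$ and $cN_0=O(\sqrt c)$, so the loss is $O(\sqrt{c\Lambda})$.
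\end{proof}

\section*{Appendix B}

Here we prove the two claims made in Section~\ref{S:ext}.

\subsection*{A simultaneous first round}

\begin{proposition}
Suppose that $N_1$ is independent of the ballots, while messages may depend on them. If no-show is an equilibrium, its error probability is at most $2pc/\Delta$.
\end{proposition}

\begin{proof}
Summing the conditions $h_A(s)\le0$ over $s$ gives $\PP(D\in\{-1,0\})\le2c$. Given $N_1=N$, the number $Y$ of first-round ballots for $A$ is binomial, and for $1\le k\le N/2$,
\[
\frac{\PP(Y=k-1)}{\PP(Y=k)}=\frac{k}{N-k+1}\cdot\frac qp\le\frac qp .
\]
The event $Y=\lfloor N/2\rfloor$ is the event $D\in\{-1,0\}$. Summing a geometric series and averaging over $N$ gives $\eta\le\PP(D\le0)\le2c/(1-q/p)=2pc/\Delta$.
\end{proof}

\subsection*{Iterated dominance}

Consider a pair consisting of a preference and a message. One of its two actions may be deleted if it is strictly worse than the other against every profile that uses only undeleted actions.

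\begin{proposition}
If repeated deletion leaves only abstention for every pair, and $\eta$ is the error probability at no-show, then
\[
\Delta\,\E N_1\ge\frac{(1-\eta)^2}{2c}-\frac q\Delta-\frac12 .
\]
\end{proposition}

\begin{proof}
Let $\beta^*$ minimize $L(0,\cdot)$ over $Q$. By \eqref{grad}, $h_B(s)\ge0$ at $(0,\beta^*)$ whenever $\beta^*_s>0$. Suppose that $\beta^*\ne0$. Consider the first step at which voting is deleted for a pair $(B,s)$ with $\beta^*_s>0$. Abstention is never deleted, so $(0,\beta^*)$ uses only undeleted actions at that step. Voting is not strictly worse against this profile, a contradiction.

Hence $\beta^*=0$, and $L(0,\beta)\ge1-\eta$ for all $\beta\in Q$. Taking $\beta$ constant across messages gives $\E\phi(D-V_y)\ge1-\eta-cy$ for $0\le y\le1/c$. By \eqref{poisson},
\[
\frac{(1-\eta)^2}{2c}\le\int_0^\infty\E\phi(D-V_y)\,dy=\sum_{l\ge0}\E\phi(D-l)\le\E D_++\frac12 .
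\]
Lemma~\ref{L:basic}(b) completes the proof.
\end{proof}

Among decisive procedures, this bound is attained asymptotically by Theorem~\ref{T:pub}(i) with $\varepsilon=c$.

\end{document}
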